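# RESTING POSITIONS OF A FAMILY OF CONNECTED COMPACT SETS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Consider $n$ connected compact sets in $\mathbb R^m$, no $m$ of which are met by an $(m-2)$-dimensional flat. We count the halfspaces that contain all the sets and support at least $m$ of them. For each fixed $m\geqslant2$, the largest possible number is shown to be of order $n^{\lceil m/2\rceil}$. For odd $m$ this exceeds the maximum for points by a factor of order $n$; our examples for odd $m$ are nonconvex. The same upper bound is proved for the nondegenerate vertices of the space of hyperplane transversals of such a family.

*Keywords*: set family, supporting halfspace, upper bound theorem, hyperplane transversal, deleted join.

*MSC 2020*: 52A35, 52B05, 52C45, 57Q35

## 1. Introduction

In how many ways can a table with $n$ legs of arbitrary shape rest on three of them? Nedoma [14] settled a basic case of this question: $m$ affinely independent connected compact sets in $\mathbb R^m$ have exactly two common supporting halfspaces, provided some point lies on no hyperplane meeting all of them. We keep his independence assumption for every $m$ of the legs, drop the proviso, and let the number of legs grow. Some assumption stronger than disjointness is needed, since three disjoint convex bodies in $\mathbb R^3$ can have arbitrarily many common supporting halfspaces [6].

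Common supports of $m$ convex sets are treated in [2], [5], [6], [10], and an existence theorem for connected sets in projective space is given in [11]. For $n$ points, the answer to our question is of order $n^{\lfloor m/2\rfloor}$ by McMullen's upper bound theorem [13]. In the plane, the Davenport–Schinzel argument gives a linear bound (cf. [7]). The convex hull of $n$ balls has worst-case complexity $\Theta(n^{\lceil m/2\rceil})$ (see [3]). No independence is required there, and the upper bound comes from lifting the balls to points, which has no counterpart for sets of arbitrary shape.

We prove that the answer for connected sets is $\Theta(n^{\lceil m/2\rceil})$. In particular, $n$ connected sets in $\mathbb R^3$, no three of them met by a line, can rest in about $n^2/2$ ways, against $2n-4$ for points. The example is built from a group of inversions of the sphere. The upper bound combines the mountain climbing lemma with embedding theory and Adiprasito's inequality [1]. It may be viewed as a higher-dimensional relative of the planarity proofs for pseudo-discs, such as that in [4].

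The method also applies to hyperplane transversals. For strictly convex bodies satisfying our assumption, Cappell, Goodman, Pach, Pollack, Sharir and Wenger bounded the complexity of the space of transversals by $O(n^{m-1})$ ([5], see also [17]). We bound the number of its vertices, in general position, by $O(n^{\lceil m/2\rceil})$, which is smaller for all $m\geqslant4$. (The bound of [5] is quoted from memory. We also recall that the order $n^{\lfloor m/2\rfloor}$ was announced for convex bodies in the conference version of [5], but we know of no proof of it.)

## 2. Problem of resting positions

Throughout, $n\geqslant m\geqslant2$ and $N=\{1,\ldots,n\}$. A *continuum* is a nonvoid connected compact set. It is *polygonal* if it is a point or a finite union of segments, whose endpoints we call its *nodes*.

**Definition 1.** A family $\{\mathcal P^1,\ldots,\mathcal P^n\}$ of continua in $\mathbb R^m$ is called a *table*, and its members *legs*, if any $m$ points taken from distinct members are affinely independent. A closed halfspace is a *resting position* of the table if it contains all the legs and its boundary meets at least $m$ of them.

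Let $r_m(n)$ be the supremum of the number of resting positions over all tables with $n$ legs in $\mathbb R^m$, and put
$$C_m=2\prod_{k=1}^{\lfloor m/2\rfloor}(4k+6).$$

**Theorem 1.** *For each fixed $m\geqslant2$ we have $r_m(n)=\Theta(n^{\lceil m/2\rceil})$. Moreover,*
$$r_m(n)\leqslant C_m\binom n{\lceil m/2\rceil},\tag{1}$$
$$\tfrac12n^2-O(n)\leqslant r_3(n)\leqslant2n(n-3)\qquad(n\geqslant4).\tag{2}$$

The upper bounds are proved in Section 3 and the lower bounds in Section 4. For the former we pass to a linear setting.

A family $\{\mathcal A^j\}_1^n$ of continua in $\mathbb R^{m+1}$ is *$m$-independent* if any $m$ vectors taken from distinct members are linearly independent. A table gives such a family, namely $\mathcal A^j=\mathcal P^j\times\{1\}$, and a halfspace is then written as $\{x;\ z^T(x,1)\geqslant0\}$ with $\|z\|=1$. By compactness, $m$-independence survives when each member is replaced by a continuum lying in a sufficiently small neighbourhood of it. Denote
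$$\mu_j(z)=\min\{z^Ta;\ a\in\mathcal A^j\}.$$

**Definition 2.** Let $J\subset N$. A unit vector $z$ is a *$J$-corner* if there is an $m$-element set $I(z)\subset N$ such that

(i) for $j\in I(z)$ we have $\mu_j(z)=0$, and the minimum is attained at a single point;

(ii) for $j\notin I(z)$ we have $\mu_j(z)<0$ if $j\in J$, and $\mu_j(z)>0$ if $j\notin J$.

The case $J=\emptyset$ serves for resting positions and the case $J=N$ for transversals.

**Lemma 1.** (a) *Any finitely many $J$-corners of an $m$-independent family are $J$-corners, with the same sets $I(z)$, of an $m$-independent family of $n$ polygonal continua.*

(b) *Any distinct resting positions $H_1,\ldots,H_q$, $q\geqslant3$, of a table are $\emptyset$-corners of some table with $n$ polygonal legs.*

Proof. (a) For each given corner and each $j$, choose a point of $\mathcal A^j$ at which $\mu_j$ is attained. Being connected, $\mathcal A^j$ contains a finite sequence through all the chosen points with steps shorter than $\varepsilon$. Replace $\mathcal A^j$ by the corresponding polygonal path. This path lies in $\operatorname{conv}\mathcal A^j$ and within $\varepsilon$ of $\mathcal A^j$. Hence the minima, their uniqueness and, for small $\varepsilon$, the independence are preserved.

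(b) Each $\operatorname{bd}H_i$ is the affine hull of $m$ points of the legs. If all legs lay in a hyperplane, we would have $q\leqslant2$. So $Q=\bigcap H_i$ has interior points, and the sets $Q\cap\operatorname{bd}H_i$ are distinct facets of $Q$.

Let $U_j$ be the set of points of $\operatorname{int}Q$ at distance less than $\varepsilon$ from $\mathcal P^j$. It is the union of the nonvoid open convex sets $B(p,\varepsilon)\cap\operatorname{int}Q$, $p\in\mathcal P^j$. The component of $U_j$ containing such a set is a locally constant function of $p$, so $U_j$ is connected.

For each $i$, select $m$ legs meeting $\operatorname{bd}H_i$. For each selected leg, choose a relatively interior point of the $i$-th facet at distance less than $\varepsilon$ from it. Replace $\mathcal P^j$ by a polygonal continuum which contains the points chosen for it and otherwise lies in $U_j$. For small $\varepsilon$ we obtain a table, and $\operatorname{bd}H_i$ meets it exactly in the $m$ points chosen for $i$. □

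The next statement is the well-known mountain climbing lemma (see [8]). We recall its proof.

**Lemma 2.** *Let $f_1,\ldots,f_r\colon[0,1]\to[0,1]$ be continuous piecewise linear functions fixing $0$ and $1$. Then the points $(0,\ldots,0)$ and $(1,\ldots,1)$ are joined by a path in*
$$W=\{x\in[0,1]^r;\ f_1(x_1)=\cdots=f_r(x_r)\}.$$

Proof. Suppose first that the values of the functions at their interior breakpoints are all distinct and lie in $(0,1)$. Then $W$ is a compact one-dimensional manifold whose boundary consists of the two given points, so they are joined by an arc. In general, approximate the $f_l$ uniformly by functions of this kind. A Hausdorff limit of the arcs is a connected subset of $W$ containing both points. Since $W$ is a finite union of convex polytopes, its components are path-connected. □

Consider now a polygonal $m$-independent family and a nonvoid finite set $Z$ of its $J$-corners. For $z\in Z$ and $j\in N$, *mark* a point $a_j(z)\in\mathcal A^j$ at which $\mu_j(z)$ is attained. Let $T_j$ be the cone over the finite set of marked points of $\mathcal A^j$, that is, a star with one leaf for each of them. Choose a piecewise linear map $\gamma_j\colon T_j\to\mathcal A^j$ sending each leaf to its marked point. For $R\subset N$, the space $T_R=\prod_{l\in R}T_l$ is compact and contractible; it is a point if $R=\emptyset$.

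**Lemma 3.** *Let $R\subset N$ and $z,z'\in\mathbb R^{m+1}$. Assume that, for each $l\in R$, both $z$ and $z'$ are nonnegative on $\mathcal A^l$ and vanish there exactly at the marked points $\gamma_l(t_l)$ and $\gamma_l(t_l')$ respectively, where $t_l,t_l'$ are leaves. Then there exist a path $g\colon[0,1]\to T_R$ from $(t_l)$ to $(t'_l)$ and a continuous $\theta\colon[0,1]\to[0,1]$ fixing $0$ and $1$ such that*
$$w(s)=(1-\theta(s))z-\theta(s)z'\tag{3}$$
*is orthogonal to $\gamma_l(g_l(s))$ for all $l\in R$ and all $s$.*

Proof. If $t_l=t'_l$, let $g_l$ be constant. Otherwise $z$ and $z'$ have no common zero on $\mathcal A^l$. Along the arc of $T_l$ from $t_l$ to $t'_l$, the function
$$f_l=\frac{z^T\gamma_l}{(z+z')^T\gamma_l}$$
then runs from $0$ to $1$ within $[0,1]$. It is piecewise linear-fractional, so it becomes piecewise linear after a change of parameter. Apply Lemma 2 to these functions and let $\theta$ be their common value. If there are none, put $\theta(s)=s$. □

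The first application extends the intermediate value argument of [14, Lemma 1] by moving all the points at once.

**Lemma 4.** *No three $J$-corners of an $m$-independent family have the same set $I(z)$.*

Proof. Suppose that three corners share a set $I$. By Lemma 1(a) we may assume that the family is polygonal. To each of the three assign the sign of the nonzero number $\det((a_j(z))_{j\in I},z)$. It suffices to show that any two of them, $z$ and $z'$, have opposite signs.

If $z'=-z$, then the sets $\mathcal A^j$, $j\in I$, are single points and the claim is clear. Otherwise apply Lemma 3 with $R=I$. The vector $w(s)$ is nonzero and orthogonal to the $m$ independent vectors $\gamma_j(g_j(s))$. Hence the determinant of these $m+1$ vectors never vanishes. Since $w(0)=z$ and $w(1)=-z'$, the claim follows. □

Lemmas 1(b) and 4 show what remains of [14, Proposition 1] without the proviso mentioned in the Introduction.

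**Proposition 1.** *An affinely independent family of $m$ continua in $\mathbb R^m$ has at most two common supporting halfspaces.*

This gives $r_m(n)\leqslant2\binom nm$. We now halve the exponent.

## 3. Upper bound

**Theorem 2.** *For any $J\subset N$, an $m$-independent family of $n$ continua in $\mathbb R^{m+1}$ has at most $C_m\binom n{\lceil m/2\rceil}$ $J$-corners. For $m=3$ and $n\geqslant4$ it has at most $2n(n-3)$.*

By Lemma 1(a), it suffices to bound the size of a finite set $Z$ of $J$-corners of a polygonal family. We keep the marked points and the maps $\gamma_j$ introduced above. Put $\kappa_j=-1$ for $j\in J$ and $\kappa_j=1$ otherwise. Let $K$ be the simplicial complex of all subsets of the sets $I(z)$, $z\in Z$.

For each $S\in K$, choose a $z\in Z$ with $S\subset I(z)$, and let $t_j^S$ be the leaf corresponding to $a_j(z)$, $j\in N$. By independence there is a vector $y$ with $y^Ta_j(z)=0$ for $j\in S$ and $y^Ta_j(z)=\kappa_j$ for $j\in I(z)\setminus S$. For small $\delta>0$, the vector $z_S=z+\delta y$ satisfies
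$$z_S\geqslant0\text{ on }\mathcal A^j,\text{ with equality exactly at }\gamma_j(t_j^S)\qquad(j\in S),\tag{4}$$
$$z_S>0\text{ on }\mathcal A^j\qquad(j\notin S\cup J),\tag{5}$$
$$z_S^T\gamma_j(t_j^S)<0\qquad(j\in J\setminus S).\tag{6}$$
Indeed, (4) and (5) need only be checked at the finitely many nodes.

The *deleted join* of a simplicial complex $L$ on a ground set $V$ is
$$D(L)=\Big\{u\in\mathbb R^V;\ \sum|u_j|=1,\ \operatorname{supp}u^+\in L,\ \operatorname{supp}u^-\in L\Big\},$$
where $u^+,u^-$ are the positive and negative parts of $u$, and $\emptyset\in L$. The following lemma is the main step.

**Lemma 5.** *Let $1\leqslant k\leqslant m/2$, let $R\in K$ have $m-2k$ elements, and let*
$$L=\{\sigma\subset N\setminus R;\ |\sigma|\leqslant k+1,\ R\cup\sigma\in K\}.$$
*Then there exists an odd continuous map $\Phi\colon D(L)\to\mathbb R^{2k+1}\setminus\{0\}$.*

Proof. We assign to $u\in D=D(L)$ a linear combination of points of the sets $\mathcal A^j$. If it has few terms, it will be nonzero by independence. If it has many, we arrange that some supporting vector detects it.

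(i) *Coefficients.* Put $\eta=1/(4k+5)$ and
$$\lambda_j(u)=\operatorname{sgn}(u_j)\,(|u_j|-2\eta)^+.$$
The map $\lambda$ is odd and continuous. It never vanishes, because $u$ has at most $2k+2$ nonzero coordinates.

Below, $\sigma$ and $\tau$ denote faces of $L$ with $k+1$ elements, and we write $z_\sigma,t^\sigma$ for $z_{R\cup\sigma},t^{R\cup\sigma}$. The closed sets
$$D_\sigma=\{u\in D;\ u_j\geqslant\eta\ \ \forall j\in\sigma\}$$
are pairwise disjoint, since $\operatorname{supp}u^+=\sigma$ on $D_\sigma$. Their union is $\{u;\ \alpha(u)\geqslant\eta\}$, where $\alpha(u)$ is the $(k+1)$-th largest coordinate of $u^+$.

(ii) *Points.* We construct even continuous maps $t_j\colon D\to T_j$, $j\in N$. It is enough to define each of them on a closed symmetric subset of $D$. Indeed, a star is a retract of the plane, so Tietze's theorem provides an extension on the quotient $D/\pm$.

For $j\notin R$, put $X_{j\sigma}=\{u\in D_\sigma;\ \kappa_ju_j\geqslant\eta\}$. For fixed $j$, all the sets $X_{j\sigma}$ and $-X_{j\sigma}$ are closed and pairwise disjoint. We set
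$$t_j=t_j^\sigma\quad\text{on }X_{j\sigma}\cup(-X_{j\sigma}).\tag{7}$$

We define $t_R=(t_l)_{l\in R}$ on $E=\{u;\ \max(\alpha(u),\alpha(-u))\geqslant2\eta\}$. On this set the function
$$s(u)=\frac{(\alpha(-u)-\eta)^+}{(\alpha(u)-\eta)^++(\alpha(-u)-\eta)^+}$$
is continuous, and $s(-u)=1-s(u)$. For disjoint $\sigma,\tau$, property (4) allows us to apply Lemma 3 to $R,z_\sigma,z_\tau$. Choose the resulting paths $g^{\sigma\tau}$ so that $g^{\tau\sigma}(s)=g^{\sigma\tau}(1-s)$. For $u\in E$ put
$$t_R(u)=\begin{cases}t_R^\sigma&\text{if }u\in D_\sigma,\ \alpha(-u)\leqslant\eta,\\ g^{\sigma\tau}(s(u))&\text{if }u\in D_\sigma,\ -u\in D_\tau,\\ t_R^\tau&\text{if }-u\in D_\tau,\ \alpha(u)\leqslant\eta.\end{cases}\tag{8}$$
These cases form a finite closed cover of $E$. On their overlaps $s$ equals $0$ or $1$ and the formulae agree. Thus $t_R$ is continuous and even.

(iii) *Nonvanishing.* Write $a_j(u)=\gamma_j(t_j(u))$ and consider the odd map
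$$v(u)=\sum_{j\notin R}\kappa_j\lambda_j(u)\,a_j(u).$$
We first show that
$$z_\sigma^Tv(u)<0\quad\text{if }u\in D_\sigma\text{ and }\lambda(u)\text{ has a negative coordinate}.\tag{9}$$
If $\lambda_j(u)>0$, then $j\in\sigma$. The $j$-th term of $z_\sigma^Tv(u)$ is zero for $j\notin J$ by (4) and (7), and nonpositive for $j\in J$ by (4). If $\lambda_j(u)<0$, then $j\notin R\cup\sigma$. The term is negative, by (5) for $j\notin J$ and by (6) and (7) for $j\in J$. This proves (9).

We claim that
$$v(u)\notin\operatorname{span}\{a_l(u);\ l\in R\}\qquad\forall u\in D.\tag{10}$$
If $\lambda(u)$ has at most $2k$ nonzero coordinates, this follows from $m$-independence, as $|R|+2k=m$. Otherwise $\lambda(u)$ has $k+1$ coordinates of one sign and at least $k\geqslant1$ of the other. Replacing $u$ by $-u$ if necessary, we have $u\in E\cap D_\sigma$ for some $\sigma$.

If $\alpha(-u)\leqslant\eta$, then $z_\sigma$ annihilates the span in (10) by (4) and (8), and (9) proves the claim. If $\alpha(-u)>\eta$, then $-u\in D_\tau$ for some $\tau$. Applying (9) to $u$ and to $-u$, we get
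$$z_\sigma^Tv(u)<0<z_\tau^Tv(u).$$
By (8) and Lemma 3, the span is annihilated by $w=(1-\theta)z_\sigma-\theta z_\tau$ for some $\theta\in[0,1]$. Since $w^Tv(u)<0$, (10) holds again.

(iv) *The map.* The spaces $\mathbb R^{m+1}/\operatorname{span}\{\gamma_l(t_l);\ l\in R\}$ form a vector bundle of rank $2k+1$ over $T_R$. It is trivial, because $T_R$ is compact and contractible. Hence there are linear maps $\pi_t\colon\mathbb R^{m+1}\to\mathbb R^{2k+1}$, continuous in $t\in T_R$, whose kernels are these spans. The map $\Phi(u)=\pi_{t_R(u)}v(u)$ is odd, and it has no zero by (10). □

Let $f_i(X)$ be the number of $i$-dimensional faces of a finite simplicial complex $X$. We use two known results on a complex $X$ of dimension $q$.

1° (Shapiro [15], Wu [18]; in this form see Weber [16].) Let $q\geqslant3$. Suppose that the space of pairs of points lying in disjoint faces of $X$ admits a continuous map to $\mathbb R^{2q}\setminus\{0\}$ which changes sign when the two points are exchanged. Then $X$ has a piecewise linear embedding in $\mathbb R^{2q}$.

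2° (Adiprasito [1, Section 1.6].) If $X$ has a piecewise linear embedding in $\mathbb R^{2q}$, then $f_q(X)\leqslant(q+2)f_{q-1}(X)$. This is the Grünbaum–Kalai–Sarkaria inequality. For another proof of the Lefschetz theorem behind it, see [9].

**Lemma 6.** *The complex $L$ of Lemma 5 satisfies $f_k(L)\leqslant(4k+6)f_{k-1}(L)$. If $k=1$, then $L$ is a planar graph.*

Proof. We may assume that $f_k(L)>0$. Extend $\Phi$ positively homogeneously to the cone over $D(L)$, with $\Phi(0)=0$. The join $X=L*L$ of two copies of $L$ has dimension $q=2k+1\geqslant3$. Its points are the pairs $(x,x')$ of nonnegative vectors with supports in $L$ and total coordinate sum $1$. If $(x,x')$ and $(y,y')$ lie in disjoint faces, then
$$\big(\Phi(x-y),\Phi(x'-y')\big)\in\mathbb R^{2q}$$
is defined and nonzero, and it changes sign when the two points are exchanged. By 1° and 2°,
$$f_k(L)^2=f_q(X)\leqslant(2k+3)f_{q-1}(X)=(4k+6)f_k(L)f_{k-1}(L).$$

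Let $k=1$. A nonplanar $L$ would contain a subdivision of $K_5$ or $K_{3,3}$, and the deleted join of that graph would admit an odd map to $D(L)$. The deleted joins of $K_5$ and $K_{3,3}$ are three-dimensional spheres with the antipodal action [12, Chapter 5]. Composing with $\Phi$ would contradict the Borsuk–Ulam theorem. □

Proof of Theorem 2. Let $\varphi_i$ be the number of $i$-element faces of $K$. Summing the inequality of Lemma 6 over all $R\in K$ with $m-2k$ elements gives
$$\binom{m-k+1}{k+1}\varphi_{m-k+1}\leqslant(4k+6)\binom{m-k}k\varphi_{m-k}.$$
Hence $\varphi_{m-k+1}\leqslant(4k+6)\varphi_{m-k}$ for $k=1,\ldots,\lfloor m/2\rfloor$. Together with Lemma 4, this yields
$$|Z|\leqslant2\varphi_m\leqslant C_m\varphi_{\lceil m/2\rceil}\leqslant C_m\binom n{\lceil m/2\rceil}.$$
For $m=3$ and $n\geqslant4$, the link of each vertex of $K$ is a planar graph on at most $n-1$ vertices. Thus $3\varphi_3\leqslant n(3n-9)$ and $|Z|\leqslant2n(n-3)$. □

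The upper bounds in (1) and (2) now follow from Lemma 1(b). The one in (2) does not depend on 1° or 2°.

**Corollary 1.** *For a table with $n$ legs in $\mathbb R^m$, there are at most $2^{m-1}C_m\binom n{\lceil m/2\rceil}$ hyperplanes which support $m$ legs, each at a single point and from either side, and have points of every other leg strictly on both sides.*

Proof. Multiply the sets $\mathcal P^j\times\{1\}$ by independent uniformly random signs. The family remains $m$-independent. Each of the two unit vectors representing such a hyperplane becomes an $N$-corner with probability at least $2^{-m}$. Apply Theorem 2 and take expectations. □

If the legs are strictly convex bodies and no $m+1$ of them have a common tangent hyperplane, then these hyperplanes are exactly the vertices of the space of hyperplane transversals.

Note. For even $m$, the order in Corollary 1 is attained by segments. Take $n$ points of the moment curve $(l,\ldots,l^m)$. After reflecting the last coordinate if necessary, at least half of the $\Theta(n^{m/2})$ facets of their convex hull are upper facets. Long vertical segments rising from the points form a table, and each upper facet spans a hyperplane of the required kind.

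## 4. Tables with many resting positions

For even $m$, the lower bound of Theorem 1 is given by $n$ points of the moment curve. It remains to treat odd $m$.

Call a resting position of a polygonal table *simple* if its boundary contains exactly $m$ nodes. A simple resting position persists under small displacements of the nodes.

**Proposition 2.** *For $b\geqslant3$ and $q\geqslant2$ there is a polygonal table in $\mathbb R^3$, with one-point legs $p_1,\ldots,p_b$ and $q$ further legs, which has at least $2(b-1)(q-1)-12b$ simple resting positions containing $p_1$ in their interior.*

Proof. (i) *Inversions.* Let $\Sigma$ be the unit sphere and let $0<\rho<\pi/b$. Let $p_1,\ldots,p_b$ be the vertices of a regular polygon in the plane $x_3=0$, with centre $0$ and $\|p_j\|=1/\cos\rho$. The caps
$$G_j=\{x\in\Sigma;\ p_j^Tx\geqslant1\}$$
have angular radius $\rho$ and are pairwise disjoint. Denote their boundary circles by $\Gamma_j$. Interiors and boundaries of subsets of $\Sigma$ are taken relative to $\Sigma$.

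Let $\iota_j\colon\Sigma\to\Sigma$ exchange the two points in which a line through $p_j$ meets $\Sigma$. This is the inversion in $\Gamma_j$. It fixes $\Gamma_j$ pointwise and exchanges $\operatorname{int}G_j$ with $\Sigma\setminus G_j$.

The polar caps $B^\pm=\{x\in\Sigma;\ \pm x_3\geqslant\sin\rho\}$ touch every $\Gamma_j$ and meet no $\operatorname{int}G_j$. Put
$$Y_1=B^+,\qquad Y_{i+1}=Y_i\cup\bigcup_j\iota_j(Y_i).$$
Each $Y_i$ meets all the circles $\Gamma_j$, so by induction each $Y_i$ is a continuum.

The usual ping-pong argument shows that $Y_i\cap B^-=\emptyset$. Suppose that $\iota_{j_h}\cdots\iota_{j_1}$ is a shortest word taking a point $x\in B^+$ into $B^-$. Then $h\geqslant1$, consecutive indices differ, and $x\notin\Gamma_{j_1}$, whence $x\notin G_{j_1}$. The successive images of $x$ therefore lie in $\operatorname{int}G_{j_1},\ldots,\operatorname{int}G_{j_h}$. The last of these sets misses $B^-$, a contradiction.

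(ii) *Curves.* Let $\Lambda$ be the finite set of points where the lines $p_jp_l$ meet $\Sigma$. Every continuum $Y\subsetneq\Sigma$ has arbitrarily small connected closed neighbourhoods bounded by finitely many disjoint Jordan curves. The boundary of a small enough one misses $\Lambda$. We can therefore choose such neighbourhoods $M_q,M_{q-1},\ldots,M_1$ of $Y_q,Y_{q-1},\ldots,Y_1$, in this order, so that $M_i\cap B^-=\emptyset$, $\operatorname{bd}M_i\cap\Lambda=\emptyset$, and
$$M_i\cup\bigcup_j\iota_j(M_i)\subset\operatorname{int}M_{i+1}\qquad(i<q).\tag{11}$$
Let $V_i$ be the component of $\Sigma\setminus M_i$ containing $B^-$. Since $M_i$ is connected, $\mathcal Q^i=\operatorname{bd}V_i$ is a single Jordan curve in $\operatorname{bd}M_i$. By (11), these curves are pairwise disjoint and $\overline V_{i+1}\subset V_i$.

The points $p_j$ and the curves $\mathcal Q^i$ form a table. Indeed, no three of the points are collinear. A line through two of them meets $\Sigma$ only in $\Lambda$. No line meets three curves, since they lie on a sphere. Finally, a line through $p_j$ and a point $x\in\mathcal Q^i$ meets $\Sigma$ only in $x$ and $\iota_j(x)$. By (11), neither of these lies on a curve $\mathcal Q^{i'}$ with $i'>i$.

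(iii) *Counting.* The circle $\Gamma_j$ consists of two arcs running from $B^+$ to $B^-$. On each arc, the first points belonging to $\overline V_1,\ldots,\overline V_q$ occur in this order and lie on $\mathcal Q^1,\ldots,\mathcal Q^q$. We thus obtain $2q$ distinguished points of $\Gamma_j$, lying on the curves with indices
$$1,2,\ldots,q,q,\ldots,2,1\tag{12}$$
in cyclic order.

Replace the curves by inscribed closed polygons having all the distinguished points among their nodes, and so fine that we still have a table. Let $P$ be its convex hull. For $x\in\Gamma_j$, the tangent plane of $\Sigma$ at $x$ passes through $p_j$ and has every node other than $p_j$ and $x$ strictly on the side of the origin. Hence the distinguished points of $\Gamma_j$ are joined to $p_j$ by edges of $P$. The cone of $P$ at $p_j$ is contained in the circular cone over $\Gamma_j$, so these edges surround $p_j$ in the order (12).

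Displace the nodes slightly so that no four are coplanar. We still have a table, and these edges and their cyclic order are retained. The neighbours of $p_j$ in the simplicial polytope $P$ form a cycle. By (12), at least $2(q-1)$ edges of this cycle have their ends in different legs. Each of them spans, together with $p_j$, a facet giving a simple resting position.

The edges of $P$ joining two of the points $p_l$ form a planar graph, so there are at most $3b$ of them. Hence at most $12b$ pairs consisting of a point $p_j$ and a facet at $p_j$ involve a second point $p_l$. Discard these pairs and those with $j=1$. The remaining facets are distinct and do not contain $p_1$. □

Taking $b=\lceil n/2\rceil$ and $q=\lfloor n/2\rfloor$ gives the lower bound in (2). In higher dimensions we form a direct sum with a cyclic polytope. A generic perturbation need not make continua independent, so we restore independence by a lexicographic one.

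**Proposition 3.** *For each odd $m\geqslant5$ we have $r_m(n)=\Omega(n^{(m+1)/2})$.*

Proof. Put $d=m-3$ and let $n$ be large. Take the table of Proposition 2 with $b=q=\lfloor n/3\rfloor$, translate it so that $p_1=0$, and remove $p_1$. Call the remaining legs $\mathcal P^j$ *old*. They are polygonal and miss $0$, so after a rotation they miss the first coordinate axis. They have $\Omega(n^2)$ simple resting positions of the form $\{x;\ u^Tx\leqslant1\}$.

For $l=1,\ldots,n-2b+1$, put $w_l=(l,\ldots,l^d)-c$. Choose $c$ so that $0$ is interior to $\operatorname{conv}\{w_l\}$ and any $d$ of the $w_l$ are linearly independent. This polytope is simplicial and has $\Omega(n^{d/2})$ facets, given by inequalities $v^Ty\leqslant1$.

In $\mathbb R^m=\mathbb R^3\times\mathbb R^d$, consider the old legs $\mathcal P^j\times\{0\}$ and the *new* one-point legs $(0,w_l)$. Each of the $\Omega(n^{2+d/2})$ halfspaces
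$$u^Tx+v^Ty\leqslant1$$
contains all the legs. Its boundary contains exactly $m$ nodes, which are affinely independent and belong to different legs. This situation persists under small displacements. As $2+d/2=(m+1)/2$, it remains to turn the family into a table by arbitrarily small translations of its members.

Let $(P_\alpha)$ be the assertion that any $m$ points from distinct legs, exactly $\alpha$ of them old, are affinely independent. Once established, $(P_\alpha)$ survives all sufficiently small later translations. In an affine dependence, we denote the coefficients of the old points by $\lambda_j$ and those of the new points by $\nu_l$.

(i) $(P_3)$ and $(P_2)$ hold already. For $\alpha=3$, the $d$ vectors $w_l$ involved are linearly independent, so $\nu=0$ and then $\lambda=0$. For $\alpha=2$, the two old points are linearly independent because $0$ was a leg, so $\lambda=0$. Then $\nu=0$, since any $d+1$ of the $w_l$ are affinely independent.

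(ii) Move the new legs to $(\delta l^{d+1},0,0,w_l)$ with a small $\delta>0$. Then $(P_1)$ holds: the second and third coordinates force $\lambda=0$, and the $d+2$ new points are affinely independent by the Vandermonde determinant. Next move them to $(\delta l^{d+1},\delta'l^{d+2},0,w_l)$ with a small $\delta'>0$. The Vandermonde determinant now gives $(P_0)$.

(iii) Choose $e_1,\ldots,e_d\in\mathbb R^d$ so that any $d$ of all the vectors $w_l,e_i$ are linearly independent, and put $E_i=\operatorname{span}\{e_1,\ldots,e_i\}$. Suppose that $0\leqslant i<d$, that the old legs lie in $\mathbb R^3\times E_i$, and that $(P_0),\ldots,(P_{i+3})$ hold. This is true for $i=0$.

Any $i+3$ points from distinct old legs are affinely independent. So an affine dependence of $i+4$ such points, normalized by $\sum|\lambda_j|=1$, has no zero coefficient. By compactness there is a $\beta\in(0,1)$ such that $|\lambda_j|\geqslant\beta$ for all coefficients of all such dependences. Fix $M>1/\beta$ and translate the $j$-th old leg by $\varepsilon M^j(0,e_{i+1})$, with a small $\varepsilon>0$.

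Suppose that $i+4$ old and $d-i-1$ new points now have a nontrivial affine dependence. Projecting to $\mathbb R^d/E_{i+1}$ gives $\nu=0$. Hence $\lambda$ is an affine dependence of the untranslated old points, and $\sum\lambda_jM^j=0$. But if $\lambda$ is normalized and $h$ is the largest index involved, then
$$\Big|\sum\lambda_jM^j\Big|\geqslant\beta M^h-M^{h-1}>0.$$
This contradiction proves $(P_{i+4})$, and the old legs now lie in $\mathbb R^3\times E_{i+1}$. After $d$ steps, $(P_0),\ldots,(P_m)$ all hold and the family is a table. □

The proof of Theorem 1 is complete.

For even $m$, the order $n^{m/2}$ is also the answer for tables with convex legs, since it is attained by points. For odd $m$ and convex legs, our results place the answer between the orders $n^{(m-1)/2}$ and $n^{(m+1)/2}$, and we do not know where it lies.
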